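# Coloring k-Colorable Graphs with n^ε Colors in Time 2^{n^ε}, via Extended Formulations for Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman and Moitra proved that any linear extended formulation that approximates clique within a factor $\rho$ has size $2^{\Omega(n/\rho)}$. We show that this bound collapses once a small linear additive error is allowed. For every fixed $\epsilon>0$ and all large $n$, an explicit linear program of size at most $2^{n^\epsilon}$ has value between $\omega(G)$ and $n^\epsilon\omega(G)+\epsilon n$ on every graph $G$ with at most $n$ vertices.

The proof is a deterministic rounding algorithm. For all fixed $k$ and $\epsilon>0$ and all large $n$, it colors any $k$-colorable graph with $n^\epsilon$ colors in time $2^{n^\epsilon}$. In the same time it finds a clique of size $n^{1-\epsilon}$ in any graph that has one of size $n/k$. The earlier algorithms that we know of need time $2^{n^{1-O(\epsilon)}}$, even for $k=3$. It follows that neither task is NP-hard under deterministic polynomial-time reductions, unless the Exponential Time Hypothesis fails. The new tool is an information theoretic lemma that lets two parties agree on a common label, up to lists of constant length, with short messages and no error.

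## 1 Introduction

### 1.1 Background

An extended formulation for clique is a single linear program that serves all graphs on at most $n$ vertices. The graph enters only through the objective function, and the size of the program is its number of inequalities. Yannakakis [27] showed how to study such programs through nonnegative rank. Fiorini et al [12] proved exponential lower bounds for exact formulations, and Braun et al [9] extended the method to approximate ones.

Braverman and Moitra [10] then used information complexity to settle the tradeoff: an approximation ratio of $\rho$ requires size $2^{\Omega(n/\rho)}$. This is also the cost of splitting the vertices into $\rho$ groups and searching each one exhaustively. Algorithms can save some factors in the exponent [6, 19], but under the randomized Exponential Time Hypothesis they obey nearly the same tradeoff [11].

So a ratio of $n^\epsilon$ costs about $2^{n^{1-\epsilon}}$. However, the hard graphs in [10] have no edges at all. Even in Håstad's hardness theorem [13], the large cliques contain a vanishing fraction of the vertices.

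**Question 1.1.** *Does the tradeoff persist for cliques that contain a constant fraction of the vertices?*

This is the case that matters for graph coloring, since the complement of a $k$-colorable graph has a clique of size at least $n/k$. Wigderson [26] colored 3-colorable graphs with $O(\sqrt n)$ colors in polynomial time. Karger, Motwani and Sudan [17] colored $k$-colorable graphs with $\tilde O(n^{1-3/(k+1)})$ colors, and Alon and Kahale [1] gave the corresponding algorithm for cliques. For $k=3$, a long sequence of improvements has brought the exponent to about $0.195$ [7]. When $\epsilon$ is small, the fastest methods we know of for reaching $n^\epsilon$ colors take time $2^{n^{1-O(\epsilon)}}$; see Atserias and Dalmau [4].

In the other direction, a recent preprint [21] proves that coloring a 3-colorable graph with any constant number of colors is NP-hard. This leaves open whether 3-coloring has an analogue of Håstad's theorem.

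**Question 1.2.** *Is there an $\epsilon>0$ for which it is NP-hard to color a 3-colorable graph with $n^\epsilon$ colors?*

### 1.2 Extended Formulations and Graph Coloring

We answer the first question negatively, in exactly the model of [9, 10]. Section 3 gives the definitions. We write $\omega(G)$ for the clique number of $G$.

**Theorem 1.3.** *For every fixed $\epsilon>0$ and all large $n$, there is an explicit extended formulation for clique of size at most $2^{n^\epsilon}$ whose value on every graph $G$ with at most $n$ vertices lies between $\omega(G)$ and $n^\epsilon\omega(G)+\epsilon n$.*

Without the term $\epsilon n$, the size would have to be $2^{\Omega(n^{1-\epsilon})}$ by [10]. Our formulation is a level of the Sherali–Adams hierarchy [23], and its analysis gives an algorithm.

**Theorem 1.4.** *For every fixed $k\ge2$ and $\epsilon>0$, there are deterministic algorithms that, for all large $n$, run in time $2^{n^\epsilon}$ on $n$-vertex graphs and*

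1. *find a clique of size at least $n^{1-\epsilon}$ whenever the graph has a clique of size at least $n/k$;*
2. *find a proper coloring with at most $n^\epsilon$ colors whenever the graph is $k$-colorable.*

The two exponents tend to zero together. Thus a *fixed* polynomial guarantee is available in time $2^{n^\gamma}$ for *every* $\gamma>0$. This gives a conditional answer to the second question.

**Corollary 1.5.** *Fix $k\ge2$ and $\epsilon>0$. Suppose it is NP-hard, under deterministic polynomial-time reductions, to distinguish chromatic number at most $k$ from chromatic number more than $n^\epsilon$, or to distinguish $\omega\ge n/k$ from $\omega<n^{1-\epsilon}$. Then $NP\subseteq\bigcap_{\gamma>0}DTIME(2^{n^\gamma})$, and in particular the Exponential Time Hypothesis fails.*

These results are asymptotic, and the threshold for $n$ grows extremely fast with $k$ and $1/\epsilon$. We do not obtain a polynomial-time algorithm, and we do not exclude hardness under quasi-polynomial reductions.

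From now on we pass to the complement graph and look for independent sets. A solution to the relaxation suggests that the ends of each edge are negatively correlated. Earlier works and ours differ in what they extract from this correlation.

- [8]: If the graph has few large eigenvalues, then correlation along edges forces correlation between random pairs, which can be removed by conditioning. Coloring and independent set have been studied under such spectral assumptions in [3, 5, 16].
- [2, 25]: If the graph has many large eigenvalues, then it contains much smaller pieces that keep a constant fraction of their edges.
- [20, 15]: Linear programs of subexponential size can carry out this kind of reasoning. Hopkins, Schramm and Trevisan [15], whose method is the closest to ours, used it to beat the factor $1/2$ for Max-Cut.

A constant fraction of the edges is enough for Max-Cut, but an independent set must respect every edge. Capturing all edges by repeating the decomposition takes about $\log n$ partitions. Each partition costs at least a constant factor in the size of the independent set, so the total loss is again polynomial.

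- [this work]: After splitting the vertices into $n^\epsilon$ classes, these partitions can be replaced by small sets that capture *every* edge inside a class, with each vertex in only a *constant* number of sets.

This makes it affordable to solve the problem recursively on each set and intersect the answers. The conditioning in Section 4 and the random walk estimates in Section 5 are adapted from the works above, and we prove the versions that we need.

### 1.3 Agreement

The new step is best described as a communication problem. Fix $K=O(\log n)$ partitions of an $n$-element set into small parts. Alice holds $u$ and Bob holds $v$, and they are promised that $u$ and $v$ share a part in at least $\eta K$ of the partitions. Each writes down a short message and a short list of parts. Whenever their messages are equal, their lists must intersect.

If Alice lists a constant number of her own parts, she may miss all those that she shares with Bob. But Bob may be able to *predict* a part that he does not share. Alice's input carries only $\log n$ bits, so it cannot happen many times that one of her parts is very surprising given the previous ones. If some part among $m$ chosen by Alice has at most $\tau\log n$ bits of surprise for Bob, then hashing each of them, in the spirit of Slepian and Wolf [24], takes about $m\tau\log n$ bits, up to a constant factor.

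An argument in the style of $\epsilon$-nets [14] gives $m=O_\eta(1/\tau)$. That is not enough, since with $\log n$ bits Alice could announce her input. We show that she can choose the scale $m$, from a bounded range, so that $m\tau$ is an arbitrarily small constant. The same choice works against all of Bob's possible inputs.

*Conventions.* Logarithms are in base two unless indicated. All fixed parameters are taken to be rational. "Large $n$" means larger than a threshold that depends only on these parameters, and implicit constants may depend on them too.

## 2 A New Protocol for Agreement

**Theorem 2.1.** *For all $\eta,\epsilon\in(0,1)$ there is an integer $J$ such that the following holds for $K=O(\log n)$ and large $n$. Let $P_1,\dots,P_K$ be partitions of a set $V$, where $|V|\le n$ and every part has at most $b$ elements. Call $u,v\in V$ close if they share a part in at least $\eta K$ of the partitions. In time polynomial in $n$ one can compute a function $\mathrm{msg}$ on $V$ with at most $n^\epsilon$ values, and a family $\mathcal Q$ of subsets of $V$, such that:*

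1. *every set in $\mathcal Q$ has at most $n^\epsilon b$ elements;*
2. *every element lies in at most $J$ sets of $\mathcal Q$;*
3. *if $u,v$ are close and $\mathrm{msg}(u)=\mathrm{msg}(v)$, then some set of $\mathcal Q$ contains both.*

The only properties of information that we need are that it is monotone and bounded. Let $\Omega$ be a finite nonempty set, and let $\mu$ denote the uniform measure on $\Omega$ and on its powers. A function $h:2^\Omega\to\mathbb R$ is *monotone* if $h(T)\le h(T')$ whenever $T\subseteq T'$. Its *height* is $h(\Omega)-h(\emptyset)$. Fix $\eta,\epsilon\in(0,1)$.

**Definition 2.2.** A set $I\subseteq\Omega$ *$J$-defeats* a tuple $Z\in\Omega^m$ if $\mu(I)\ge\eta$ and
$$h(T\cup\{y\})>h(T)+\epsilon/m$$
for every entry $y$ of $Z$ and every $T\subseteq I$ with $|T|\le J$. The tuple is *$J$-bad* for $h$ if some set $J$-defeats it.

**Lemma 2.3.** *There is $J=J(\eta,\epsilon)$ such that, for every $\Omega$ and every monotone $h$ of height at most one, some tuple of length between $1$ and $J$ is not $J$-bad.*

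Put
$$a=\frac{\eta^2}{4},\qquad c=\frac{a}{8\ln(2/a)}.$$
Call a set $T$ *rich* if $h(T)\ge h(\emptyset)+c\epsilon$, and call a sequence rich if its set of entries is rich. We first show that many bad tuples of one length give many rich sequences.

**Lemma 2.4.** *Let $1\le m\le M$, let $B\subseteq\Omega$, and let $\mathcal F\subseteq\Omega^m$ have $\mu(\mathcal F)\ge e^{-am/8}$. Suppose that each $Z\in\mathcal F$ is $m$-defeated by a set $I(Z)$ with $\mu(I(Z)\cap B)\ge a$. Then with probability at least $(a/4)^M$, a uniform sequence in $\Omega^M$ has a rich prefix contained in $B$.*

*Proof.* We choose $y_1,\dots,y_{\lceil cm\rceil}\in B$ one at a time. Let
$$\mathcal F_t=\{Z\in\mathcal F: y_1,\dots,y_t\in I(Z)\}.$$
We maintain $\mu(\mathcal F_t)\ge e^{-am/8}(a/2)^t$.

Suppose $t<cm$, so that $\mu(\mathcal F_t)\ge e^{-am/4}$. Let $Y$ be the set of points that occur in some tuple of $\mathcal F_t$. Since $\mathcal F_t\subseteq Y^m$, we have $\mu(Y)\ge e^{-a/4}\ge1-a/4$.

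Call a point of $B$ popular if it belongs to $I(Z)$ for at least an $a/2$ fraction of the tuples $Z\in\mathcal F_t$. By averaging, the popular points have measure at least $a/2$. Let $y_{t+1}$ be any popular point in $Y$. These choices have measure at least $a/4$, and each maintains the invariant.

The point $y_{t+1}$ is an entry of some $Z\in\mathcal F_t$, and $\{y_1,\dots,y_t\}\subseteq I(Z)$. So adding $y_{t+1}$ increases $h$ by more than $\epsilon/m$. After $\lceil cm\rceil\le M$ steps the sequence is rich. □

A rich set uses up $c\epsilon$ of the height. We will find one inside many of the sets that defeat tuples at a later scale, which allows an induction on the height. For a distribution $\pi$ on positive integers, a *$\pi$-tuple* is obtained by drawing $m$ from $\pi$ and then drawing a uniform element of $\Omega^m$.

**Lemma 2.5.** *For all integers $i\ge0$ and $m_0\ge1$ and every $\beta\in(0,1)$, there are an integer $J$ and a distribution $\pi$ on $\{m_0,\dots,J\}$ with the following property. For every $\Omega$ and every monotone $h$ of height less than $ic\epsilon$, a $\pi$-tuple is $J$-bad with probability at most $\beta$.*

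*Proof.* For $i=0$ there is no such $h$. Assume the lemma for $i$, and let $m_0$ and $\beta$ be given. Increase $m_0$ so that $e^{-am_0/8}\le a\beta/4$, and put $q=\lceil4/(\beta\eta^2)\rceil$.

For $t=1,\dots,q$ in order, let $M_t=\max_{s<t}J_s$, with $M_1=0$. Let $(J_t,\pi_t)$ be given by the induction hypothesis for $m_0$ and
$$\beta_t=\frac{a\beta}{8}\Big(\frac a4\Big)^{M_t}.$$
Let $\pi$ be the average of $\pi_1,\dots,\pi_q$, and let $J=2\max_tJ_t$.

Suppose that $h$ has height less than $(i+1)c\epsilon$, and that a $\pi$-tuple is $J$-bad with probability more than $\beta$. For each $J$-bad tuple $Z$, fix a set $I(Z)$ that $J$-defeats it.

*Two scales overlap.* Call $t$ active if a $\pi_t$-tuple is $J$-bad with probability at least $\beta/2$. The number $g$ of active indices is at least $\beta q/2\ge2/\eta^2$. For active $t$, let $I_t$ be the random set $I(Z)$, where $Z$ is a $\pi_t$-tuple conditioned on being $J$-bad. Take these random sets to be independent, and put $f_t(y)=\Pr[y\in I_t]$.

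Each $f_t$ takes values in $[0,1]$ and has mean at least $\eta$. With sums and maxima over active indices, in $L^2(\mu)$ we have
$$g^2\eta^2\le\Big\|\sum_t f_t\Big\|^2\le g+g^2\max_{s<t}\langle f_s,f_t\rangle .$$
Hence there are active $s<t$ with
$$\mathbf E\,\mu(I_s\cap I_t)=\langle f_s,f_t\rangle\ge\eta^2/2=2a .$$
It follows that $\Pr[\mu(I_s\cap I_t)\ge a]\ge a$. So with probability at least $a/2$, the value $B$ of $I_t$ satisfies
$$\Pr[\mu(I_s\cap B)\ge a]\ge a/2. \tag{1}$$

*One rich set lies in many values of $I_t$.* Fix $B$ satisfying (1). With probability at least $a\beta/4$, a $\pi_s$-tuple $Z$ is $J$-bad and has $\mu(I(Z)\cap B)\ge a$. Therefore, for some length $m$ with $m_0\le m\le M_t$, the tuples with these two properties have measure at least $a\beta/4\ge e^{-am/8}$. Lemma 2.4 applies to them with $M=M_t$.

Now average over $B$. We obtain a fixed sequence in $\Omega^{M_t}$ that has a rich prefix contained in $I_t$ with probability at least $(a/2)(a/4)^{M_t}$. Let $T_0$ be the set of entries of its shortest rich prefix. For a $\pi_t$-tuple $Z$,
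$$\Pr[Z\text{ is $J$-bad and }T_0\subseteq I(Z)]\ \ge\ \frac\beta2\cdot\frac a2\Big(\frac a4\Big)^{M_t}>\beta_t. \tag{2}$$

*The contradiction.* Define $h'(T)=h(T\cup T_0)$. This function is monotone, and its height is less than $ic\epsilon$ because $T_0$ is rich. Also $|T_0|+J_t\le J$. So for every $Z$ counted in (2), the set $I(Z)$ $J_t$-defeats $Z$ for $h'$. This contradicts the choice of $(J_t,\pi_t)$. □

Lemma 2.3 follows by taking $i>1/(c\epsilon)$, $m_0=1$ and $\beta=1/2$. It remains to turn it into a protocol.

*Proof of Theorem 2.1.* Put $\epsilon'=\epsilon/5$ and $J=J(\eta,\epsilon')$. Write $P_i(v)$ for the part of $P_i$ that contains $v$. For $T\subseteq[K]$, define
$$V_T(v)=\bigcap_{i\in T}P_i(v),\qquad h_v(T)=-\log_n|V_T(v)|,$$
where $V_\emptyset(v)=V$. The function $h_v$ is monotone and has height at most one. By Lemma 2.3, applied with $\epsilon'$, there is a tuple $Z_v\in[K]^{m_v}$ with $1\le m_v\le J$ that is not $J$-bad for $h_v$. Since $2^K$ is polynomial in $n$, we can find it by exhaustive search.

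A *label* is a pair $(i,P)$, where $P$ is a part of $P_i$. Identify the labels with distinct positive integers at most $Kn$. Say that $v$ *predicts* $(i,P)$ if
$$|P\cap V_T(v)|\ge n^{-\epsilon'/m_v}|V_T(v)|\quad\text{for some }T\text{ with }|T|\le J. \tag{3}$$
For fixed $T$ and $i$, at most $n^{\epsilon'/m_v}$ parts satisfy this inequality. So $v$ predicts at most $L_v=(K+1)^{J+1}n^{\epsilon'/m_v}$ labels.

The product of their positive pairwise differences is at most $(Kn)^{L_v^2}$, while the product of the primes up to $y$ is $2^{\Omega(y)}$. Hence there is a prime $p_v=O(L_v^2\log n)$ modulo which the labels predicted by $v$ are distinct.

Let $\mathrm{msg}(v)$ consist of $m_v$, $p_v$, and the residues modulo $p_v$ of the labels $(i,P_i(v))$, where $i$ ranges over the entries of $Z_v$. The number of possible messages is at most
$$\sum_{m=1}^J\Big(n^{2\epsilon'/m}(\log n)^{O(1)}\Big)^{m+1}\le n^{4\epsilon'}(\log n)^{O(1)}\le n^\epsilon .$$
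For each label, form the set of all $v$ that predict it and whose message lists its residue modulo $p_v$. Let $\mathcal Q$ consist of the nonempty sets obtained in this way.

For property 1, fix a label $(i,P)$ and a set $T$. The cells $V_T(v)$ partition $V$. Those in which $P$ has density at least $n^{-\epsilon'}$ have total size at most $n^{\epsilon'}|P|$. Summing over $T$, at most $(K+1)^Jn^{\epsilon'}b\le n^\epsilon b$ elements predict the label.

Property 2 holds because $v$ lists at most $J$ residues and predicts at most one label with each residue.

For property 3, let $I$ be the set of partitions in which $u$ and $v$ share a part. Then $|I|\ge\eta K$, and $I$ does not $J$-defeat $Z_u$. So there are an entry $i$ of $Z_u$ and a set $T\subseteq I$ with $|T|\le J$ such that
$$|P_i(u)\cap V_T(u)|\ge n^{-\epsilon'/m_u}|V_T(u)|.$$
We have $V_T(u)=V_T(v)$ and $m_u=m_v$, so both $u$ and $v$ predict $(i,P_i(u))$. The residue of this label appears in their common message. Thus its set contains both. □

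## 3 Extended Formulations for Clique

We use the encoding of [9, 10]. Let $COR(n)=\mathrm{conv}\{zz^T:z\in\{0,1\}^n\}$. For a graph $G$ with $V(G)\subseteq[n]$, the matrix $w(G)$ has the following entries:

- $1$ in position $(v,v)$ for $v\in V(G)$;
- $-1$ in position $(u,v)$ for distinct nonadjacent $u,v\in V(G)$;
- $0$ elsewhere.

The maximum of $\langle w(G),Y\rangle$ over $COR(n)$ is $\omega(G)$ [9].

**Definition 3.1.** An *extended formulation for clique* is a polyhedron with a linear projection that contains $COR(n)$. Its *size* is its number of inequalities. Its *value* on $G$ is the supremum of $\langle w(G),Y\rangle$ over the projection.

**Definition 3.2.** A *local solution of level $r$* on a set $V$ assigns a distribution on $\{0,1\}^T$ to every $T\subseteq V$ with $|T|\le r$, consistently under taking marginals. For $r\ge2$ we write
$$x_v=\Pr[z_v=1],\qquad x_{uv}=\Pr[z_u=z_v=1],\qquad \Gamma_{uv}=x_{uv}-x_ux_v .$$
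For $U\subseteq V$ and a graph $H$ on a subset of $V$, put
$$x(U)=\sum_{v\in U}x_v,\qquad e_H(x)=\sum_{uv\in E(H)}x_{uv}.$$

The local solutions of level $r$ on $[n]$, projected to the matrix $(x_{uv})$, form an extended formulation of size at most $(2n+1)^r$. This is the Sherali–Adams relaxation [23].

A local solution can be restricted to a subset of $V$ or to a lower level. If $0<x_u<1$, it can also be conditioned on either value of $z_u$. This gives two solutions of level $r-1$ whose weighted average is the original solution at that level.

All of our results follow from the next theorem. It colors part of the graph, and the relaxation certifies that the rest has no large independent set.

**Theorem 3.3.** *Fix $\gamma,\epsilon,\zeta\in(0,1)$ and let $n$ be large. Put $D=\lceil n^\gamma\rceil$ and $r=\lceil1/\gamma\rceil D^9$. Given a graph $H$ on a set $V$ of $N\le n$ vertices, a deterministic algorithm running in time $n^{O(D^9)}$ finds $W\subseteq V$ and a proper coloring of $H[W]$ with at most $n^\epsilon$ colors, such that every local solution of level $r$ on $V$ satisfies*
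$$x(V\setminus W)\le\zeta\big(N+e_H(x)\big). \tag{4}$$

In the following deductions we may assume $\epsilon<1$. We apply Theorem 3.3 with $\gamma=\epsilon/10$ and with $\epsilon/2$ in place of $\epsilon$. Then $n^{O(D^9)}\le2^{n^\epsilon}$ for large $n$.

*Proof of Theorem 1.3.* Use the local solutions of level $r$. Let $H$ be the complement of $G$ on $V=V(G)$, and take $\zeta=\epsilon$. Each color class is a clique of $G$, so $|W|\le n^\epsilon\omega(G)$. By (4), the objective value of any local solution is
$$x(V)-2e_H(x)\le|W|+\epsilon n+(\epsilon-2)e_H(x)\le n^\epsilon\omega(G)+\epsilon n. \qquad\square$$

*Proof of Theorem 1.4.* Take $\zeta=1/(2k)$. An independent set $S$ of $H$ defines a local solution with $e_H=0$, so (4) gives $|S\setminus W|\le N/(2k)$.

For the first part, let $H$ be the complement of the input. Then $|W|\ge n/(2k)$, and the largest color class has at least $n^{1-\epsilon/2}/(2k)\ge n^{1-\epsilon}$ vertices.

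For the second part, let $H$ be the input. It is a union of $k$ independent sets, so at most half of its vertices remain uncolored. Repeat on these with fresh colors, keeping $n$ fixed. This uses at most $(1+\log n)n^{\epsilon/2}\le n^\epsilon$ colors. □

*Proof of Corollary 1.5.* For every $0<\epsilon'\le\epsilon$, Theorem 1.4 decides both promise problems in time $O(2^{n^{\epsilon'}})$. A polynomial-time reduction maps inputs of length $s$ to graphs with at most $s^C$ vertices, for a fixed $C$. Given $\gamma>0$, choose $\epsilon'<\gamma/C$. □

## 4 A New Method to Round Local Solutions

This section proves Theorem 3.3, apart from one lemma that is proved in Section 5. We keep $\gamma$, $n$ and $D=\lceil n^\gamma\rceil$ fixed. Each level of the recursion lowers the bound on the number of vertices by a factor $D$, so the depth is constant.

**Proposition 4.1.** *Fix an integer $j\ge1$ and $\epsilon,\zeta\in(0,1)$, and let $n$ be large. There are deterministic algorithms for the following tasks on graphs $H$ with $1\le N\le\min(n,D^j)$ vertices. Their running time is polynomial in $n^{D^9}$ and the input length.*

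- $\mathrm{ROUND}_j$: *given a local solution of level $jD^9$ with $x(V)>\zeta(N+e_H(x))$, find an independent set of size at least $Nn^{-\epsilon}$.*
- $\mathrm{COLOR}_j$: *find $W\subseteq V$ and a proper coloring of $H[W]$ with at most $n^\epsilon$ colors, such that (4) holds for all local solutions of level $jD^9$.*

Theorem 3.3 is the case $j=\lceil1/\gamma\rceil$. The proof is by induction on $j$, for all $\epsilon$ and $\zeta$ at once. We will use Turán's bound: in a graph with $s$ vertices and $f$ edges, the minimum-degree greedy algorithm finds an independent set of size at least $s^2/(s+2f)$.

**Claim 4.2.** *If $\mathrm{ROUND}_j$ exists for all $\epsilon,\zeta$, then so does $\mathrm{COLOR}_j$.*

*Proof.* Start with $W=\emptyset$, and test (4) by linear programming. If some solution violates it, then $|V\setminus W|>\zeta N$, and the restriction of that solution to $V\setminus W$ is a valid input to $\mathrm{ROUND}_j$ on $H-W$.

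With parameters $\epsilon/2$ and $\zeta$, we obtain an independent set outside $W$ of size at least $\zeta Nn^{-\epsilon/2}\ge Nn^{-\epsilon}$. Give it a new color, add it to $W$, and test again. This can happen at most $n^\epsilon$ times. □

**Claim 4.3.** *$\mathrm{ROUND}_1$ exists.*

*Proof.* Here $N\le D$, so the solution includes a distribution on subsets of $V$. Some $S$ in its support has $|S|>\zeta(N+|E(H[S])|)$. Turán's bound gives an independent set of size at least $\zeta|S|/3\ge\zeta^2N/3\ge Nn^{-\epsilon}$. □

The inductive step begins with the conditioning method of [8]. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 4.4.** *Suppose a local solution of level at least $2D^9$ has $x(V)>\zeta(N+e_H(x))$. By conditioning on at most $D^9$ variables, we can find a solution with*
$$x(V)>\zeta N/2,\qquad e_H(x)<N/\zeta,\qquad\|\Gamma\|_F\le N/D^4 .$$

*Proof.* Consider
$$\Psi=x(V)-\zeta e_H(x)+\frac\zeta2\sum_vx_v^2 .$$
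It starts above $\zeta N$ and is never more than $2N$.

If $\|\Gamma\|_F>N/D^4$, then some $u$ has $\sum_v\Gamma_{uv}^2>N/D^8$, and in particular $0<x_u<1$. Conditioning on $z_u$ preserves $x(V)$ and $e_H(x)$ in expectation. It increases $x_v^2$ in expectation by $\Gamma_{uv}^2/\Gamma_{uu}\ge\Gamma_{uv}^2$. So one of the two outcomes increases $\Psi$ by at least $\zeta N/(2D^8)$, and we take that outcome.

The process stops within $4D^8/\zeta\le D^9$ steps. At that point $\Psi>\zeta N$, so $x(V)-\zeta e_H(x)>\zeta N/2$. Together with $x(V)\le N$, this gives the first two bounds. □

When correlation is small on average but large on every edge, the graph has many useful partitions.

**Lemma 4.5 (Partitions).** *For all $\gamma,\theta\in(0,1)$ there is $\eta>0$ such that the following holds for large $n$. Let $H$ have $N$ vertices, where $1\le N\le n$. Suppose that a local solution of level at least $D+1$ satisfies*
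$$\|\Gamma\|_F\le N/D^3\qquad\text{and}\qquad\Gamma_{uv}\le-\theta\ \text{ for every edge }uv .$$
*Then in time polynomial in $n$ one can find a set $V'$ of at least $N/2$ vertices, and $K=O(\log n)$ partitions of $V'$ into parts of size at most $\max(1,N/D^2)$, such that the ends of each edge of $H[V']$ share a part in at least $\eta K$ partitions.*

> **Algorithm 1.** $\mathrm{ROUND}_{j+1}$. **Output:** an independent set
>
> 1. Condition the solution using Lemma 4.4.
> 2. Choose a large set $C$ in which the ends of every edge are negatively correlated.
> 3. Apply Lemma 4.5 and Theorem 2.1 to obtain $C'\subseteq C$, $\mathrm{msg}$ and $\mathcal Q$.
> 4. Run $\mathrm{COLOR}_j$ on $H[Q]$ for each $Q\in\mathcal Q$.
> 5. Select one message, and one color in each $Q$. Output the vertices of $C'$ that have the selected message and have the selected color in every $Q$ that contains them.

**Claim 4.6.** *If $\mathrm{COLOR}_j$ exists for all $\epsilon,\zeta$, then so does $\mathrm{ROUND}_{j+1}$.*

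*Proof.* We specify and analyze the five steps.

*Step 1.* From now on $x$ and $\Gamma$ refer to the conditioned solution. Its level is at least $jD^9$.

*Step 2.* At least $\zeta N/4$ vertices have $x_v\ge\zeta/4$. Put $\theta=\zeta^2/32$, and call an edge heavy if $x_{uv}>\theta$. There are at most $32N/\zeta^3$ heavy edges. By Turán's bound we can find a set $C$ of vertices with $x_v\ge\zeta/4$ that spans no heavy edge and has
$$|C|\ge\frac{(\zeta N/4)^2}{N+64N/\zeta^3}\ge\frac{\zeta^5N}{1040}.$$
Every edge inside $C$ has $\Gamma_{uv}\le\theta-\zeta^2/16=-\theta$. For large $n$, the restriction of $\Gamma$ to $C$ has Frobenius norm at most $N/D^4\le|C|/D^3$.

*Step 3.* Lemma 4.5 applies to $H[C]$. It gives a set $C'$ with $|C'|\ge|C|/2$, and partitions whose parts have size at most $\max(1,N/D^2)\le D^{j-1}$. With $\nu=\zeta^6/20000$, we have
$$x(C')\ge\zeta|C|/8\ge2\nu N .$$
Apply Theorem 2.1 to these partitions, with $\min(\epsilon/3,\gamma)$ in place of $\epsilon$. There are at most $n^{\epsilon/3}$ messages. Every $Q\in\mathcal Q$ has at most $D^j$ vertices, and each vertex lies in at most $J$ sets. The integer $J$ depends only on $\gamma$, $\epsilon$ and $\zeta$.

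*Step 4.* Now that $J$ is fixed, choose the parameters for the recursion:
$$\epsilon'=\frac{\epsilon}{3J},\qquad\zeta'=\frac{\nu\zeta}{2J}.$$
Run $\mathrm{COLOR}_j$ with these parameters on each $H[Q]$, and let $W_Q$ be the colored set. Its guarantee applies to the restriction of our solution to $Q$. Each vertex and each edge lies in at most $J$ sets, so
$$\sum_{Q}x(Q\setminus W_Q)\le\zeta'\sum_Q\big(|Q|+e_{H[Q]}(x)\big)\le\zeta'J(N+N/\zeta)\le\nu N .$$
Let $U$ be the set of vertices of $C'$ that are colored in every $Q$ that contains them. Then $|U|\ge x(U)\ge\nu N$.

*Step 5.* Select the most frequent message in $U$. In each $Q$, independently select a uniform color from its palette of $\lfloor n^{\epsilon'}\rfloor$ colors. A vertex of $U$ with the selected message is output with probability at least $n^{-\epsilon'J}=n^{-\epsilon/3}$. So the expected size of the output is at least
$$\nu Nn^{-2\epsilon/3}\ge Nn^{-\epsilon}.$$
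The method of conditional expectations achieves this size deterministically.

Finally, suppose that two output vertices were adjacent. They are close by Lemma 4.5, and they have the same message. So some $Q$ contains both. Both have the selected color in $Q$, which is impossible because the coloring of $H[W_Q]$ is proper. Thus the output is independent. □

Each call makes polynomially many recursive calls, and the depth is bounded in terms of $j$. The linear programs have $n^{O(D^9)}$ variables and constraints. Conditioned probabilities are ratios of entries of the original solution, so their bit length remains polynomial in its length. This gives the running time and finishes the proof of Proposition 4.1.

## 5 The Random Walk

It remains to prove Lemma 4.5, whose hypotheses we assume throughout this section.

**Definition 5.1.** A *fractional matching* is a symmetric nonnegative $N\times N$ matrix $A$ that is supported on the edges of $H$ and has row sums at most one. Its *mass* is the sum of its entries. For a vertex set $R$, write $A(R)=\sum_{u,v\in R}A_{uv}$.

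Such a matrix is a contraction in both the $\ell_1$ and $\ell_2$ norms. Put
$$\lambda=\theta/8,\qquad\kappa=\lambda^{\lceil2/\gamma\rceil},\qquad\eta=\kappa^2/2048 .$$
Let $\ell$ be the largest power of two with $\lambda^\ell\ge1/D$. Then $2\ell\log(1/\lambda)>\gamma\log n$, and so
$$n^{-1/\ell}\ge\kappa. \tag{5}$$

The first step shows that the walk defined by a large fractional matching mixes slowly. As in [20, 15], local distributions take the place of a semidefinite constraint.

**Lemma 5.2.** *Every fractional matching $A$ of mass at least $N/4$ has $\|A^\ell\|_F^2\ge4D^4$.*

*Proof.* Let $c_t=\langle A^t,\Gamma\rangle/N$. We claim that
$$c_{2t}\ge c_t^2-2/D. \tag{6}$$
Put $B=A^t$, fix a vertex $u$, and define
$$b_u=\sum_vB_{uv}\Gamma_{uv},\qquad a_u=\sum_{v,v'}B_{uv}B_{uv'}\Gamma_{vv'} .$$
Draw $v_1,\dots,v_D$ independently, each equal to $v$ with probability $B_{uv}$ and to a dummy symbol with the remaining probability. Let $\xi_v=z_v-x_v$, and let $\xi=0$ at the dummy symbol.

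For every outcome, the solution gives a true distribution on $z_u$ and the sampled variables. Under it,
$$\mathbf E\Big(b_u\xi_u-\frac1D\sum_{i=1}^D\xi_{v_i}\Big)^2\ge0 .$$
Expand and average over the samples. Since the entries of $\Gamma$ have absolute value at most one,
$$0\le b_u^2\Gamma_{uu}-2b_u^2+\Big(1-\frac1D\Big)a_u+\frac1D\sum_vB_{uv}\Gamma_{vv}\le a_u-b_u^2+\frac2D .$$
The average of $a_u$ over $u$ is $c_{2t}$, and the average of $b_u$ is $c_t$. Convexity now gives (6).

By hypothesis, $c_1\le-\theta/4=-2\lambda$. If $|c_t|\ge2\lambda^t$ and $2t\le\ell$, then (6) gives $c_{2t}\ge4\lambda^{2t}-2/D\ge2\lambda^{2t}$. Hence $|c_\ell|\ge2/D$. By Cauchy–Schwarz,
$$2N/D\le\|A^\ell\|_F\|\Gamma\|_F\le\|A^\ell\|_F\,N/D^3. \qquad\square$$

Next we turn slow mixing into a small set, following the trace argument of [2, 25].

**Lemma 5.3.** *Given a fractional matching $A$ of mass at least $N/4$, one can find in polynomial time a nonempty set $R$ such that $|R|\le N/D^2$ and $A(R)\ge(\kappa^2/32)|R|$. Moreover, every vertex of $R$ has a nonzero row in $A$.*

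*Proof.* The sequence $F_t=\|A^t\|_F^2$ is nonincreasing, with $F_0\le n$ and $F_\ell\ge4D^4$. By (5), some $0\le t<\ell$ has $F_{t+1}\ge\kappa F_t$. For this $t$ we have $2F_{t+1}\ge\kappa F_t+4D^4$. So some column $f$ of $A^t$ satisfies
$$2\|Af\|_2^2\ge\kappa\|f\|_2^2+4D^4/N .$$
In particular $f\ne0$.

Let $g=f+Af$. Then $\|g\|_1\le2$ and $\|g\|_2\le2\|f\|_2$. All entries are nonnegative, so $g^TAg\ge2\|Af\|_2^2$.

Obtain $y$ from $g$ by setting to zero the entries smaller than $D^4/N$. The support of $y$ has size at most $2N/D^4\le N/D^2$. Also
$$g^TAg-y^TAy\le2(g-y)^TAg\le4D^4/N .$$
Therefore $y^TAy\ge\kappa\|f\|_2^2\ge(\kappa/4)\|y\|_2^2$, and $y\neq0$.

We have $\sum_{u,v}A_{uv}\max(y_u,y_v)^2\le2\|y\|_2^2$, so Cauchy–Schwarz gives
$$\sum_{u,v}A_{uv}\min(y_u,y_v)^2\ge\frac{(y^TAy)^2}{2\|y\|_2^2}\ge\frac{\kappa^2}{32}\|y\|_2^2 .$$
For $R_s=\{v:y_v^2>s\}$, the left side is $\int_0^\infty A(R_s)\,ds$, while $\|y\|_2^2=\int_0^\infty|R_s|\,ds$. Thus some nonempty $R_s$ satisfies the required inequality. Deleting its vertices with zero rows leaves $A(R_s)$ unchanged. □

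We identify a partition with the $0/1$ matrix $\Pi$ that records which pairs share a part. Call it *small* if its parts have size at most $\max(1,N/D^2)$. Let $\mathcal M$ be the polytope of fractional matchings of mass at least $N/2$.

**Corollary 5.4.** *Given $A\in\mathcal M$, one can find in polynomial time a small partition $\Pi$ with $\langle A,\Pi\rangle\ge8\eta N$.*

*Proof.* Apply Lemma 5.3, make $R$ a part, and set its rows and columns to zero. As long as fewer than $N/8$ vertices have been used, the remaining mass is at least $N/4$ and we can repeat. Once at least $N/8$ vertices have been used, make the others singletons. The parts contain mass at least $\kappa^2N/256=8\eta N$. □

The last step passes from an average over edges to a bound for each edge. It uses a standard regret argument (see [22]), which we include.

*Proof of Lemma 4.5.* If $\mathcal M$ is empty, a maximal matching of $H$ covers fewer than $N/2$ vertices. The other vertices span no edges, and partitions into singletons suffice. So assume $\mathcal M\ne\emptyset$.

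Having chosen $\Pi_1,\dots,\Pi_t$, let $A_t$ minimize
$$\phi_t(A)=\Big\langle A,\sum_{s\le t}\Pi_s\Big\rangle+n^2\|A\|_F^2$$
over $\mathcal M$. A convex quadratic program with rational data can be solved exactly in polynomial time [18]. Let $\Pi_{t+1}$ be the partition that Corollary 5.4 gives for $A_t$.

For $A\in\mathcal M$, put $d=\|A-A_t\|_F$. The optimality of $A_t$ gives $\phi_t(A)\ge\phi_t(A_t)+n^2d^2$. Since $\|\Pi_{t+1}\|_F\le N$, for large $n$ we have
$$\phi_{t+1}(A)\ge\phi_t(A_t)+n^2d^2+8\eta N-Nd\ge\phi_t(A_t)+8\eta N-\frac{N^2}{4n^2}\ge\phi_t(A_t)+6\eta N .$$
Stop after $T=n^3$ steps. Every $A\in\mathcal M$ has $\|A\|_F^2\le N$, and so
$$\Big\langle A,\sum_{s\le T}\Pi_s\Big\rangle\ge6\eta NT-n^2N\ge4\eta NT. \tag{7}$$

Call an edge weak if its ends share a part in fewer than $4\eta T$ of these partitions. A matching of weak edges covers fewer than $N/2$ vertices, since otherwise its adjacency matrix would violate (7). Remove the vertices of a maximal matching of weak edges, and let $V'$ be the rest. Then $|V'|\ge N/2$, and $H[V']$ has no weak edge.

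Finally, we select $K=\lceil(2\log n)/\eta\rceil$ of the partitions, with repetition allowed. For an edge $e$ of $H[V']$, let $n_e$ count the partitions selected so far in which its ends share a part. A uniformly random $\Pi_s$ multiplies $\sum_e2^{-n_e}$ by at most $1-2\eta$ in expectation. At each step, select a partition that does at least this well. At the end, every edge satisfies
$$2^{-n_e}\le n^2(1-2\eta)^K\le n^22^{-2\eta K}\le2^{-\eta K}.$$
Thus $n_e\ge\eta K$. Restricting the selected partitions to $V'$ proves the lemma. □
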